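# Exact Learning Rates and the Singularity Spectrum of Compositional Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a stochastic linear task grammar can be learned from $m$ tasks with $n$ examples each. Saravanan, Salla and Kota (2026) proved predictive posterior contraction at rate $\delta_{m,n}\asymp\sqrt{\log(mn)/m}$ when $n$ exceeds a multiple of $\log m$. They deduced the structural rate $\delta_{m,n}^{1/\kappa}$ from an assumed inverse inequality of order $\kappa$. We establish four results, with rates valid throughout $d\le n\le e^{cm}$. First, for priors that are regular near the identified set, the predictive rate is $m^{-1/2}$ when no program weight can vanish there. In general it is $\sqrt{\log\log m/m}$, and this is sharp. Second, in the first case the posterior attains the local minimax structural rate up to constants, however singular the truth. For separated programs this rate is $m^{-1/2}+(mn)^{-1/(2\kappa)}$. Third, we characterize up to constants the minimax risk of every algebraic family with weights bounded below. It is a piecewise power law in $(m,n)$. Fourth, the singularity orders of separated grammars at interior libraries are exactly $1$, $2$ and the rationals at least $3$.

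## 1. Introduction

A suite of compositional tasks can be enlarged in two ways: by adding tasks, or by adding examples to each task. Which helps more depends on how the shared modules enter the programs. Saravanan, Salla and Kota (2026), henceforth SSK, introduced stochastic linear task grammars to study such questions. Their general structural bound $(\log(mn)/m)^{1/(2\kappa)}$ does not decrease with $n$. They verify its hypothesis for regular grammars ($\kappa=1$) and for a duplicated module ($\kappa=2$). The true rate of a general grammar was left open.

A task grammar is a finite mixture whose atoms satisfy polynomial constraints and whose noise level is $n^{-1/2}$. Earlier work handles these features separately. Minimax rates for unconstrained mixtures at fixed noise are due to Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023). Nguyen et al. (2026) track the dependence on separation. Wei and Nguyen (2022) treat grouped observations and obtain posterior rates, up to logarithms, for exactly fitted first-order identifiable mixtures. Singular learning theory (Watanabe, 2009) and the analysis of mixture singularities (Ho and Nguyen, 2019) concern a fixed model. Here the model changes with $n$, and the constants must not.

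We show that three scales govern estimation near a given truth:
$$m^{-1/2},\qquad (mn)^{-1/2},\qquad m^{-1/4}n^{-1/2}.$$
They are the accuracies with which the data determine the mass, the centroid and the spread of a cluster of programs. The structural rate is the largest parameter change compatible with these three tolerances.

Section 2 gives the model and a description of its Hellinger distance that is uniform in $n$. Section 3 states the contraction, minimax and spectrum theorems, and Section 4 outlines the proofs. Section 5 constructs grammars with prescribed rates. The appendices contain complete proofs.

## 2. Algebraic Families of Task Grammars

**Programs and data.** We use the model of SSK. A language $\mathcal L$ consists of $K\ge2$ words of length at most $L$ over $[r]$. A library is $\Theta=(A_1,\dots,A_r)\in\mathbb A_B^r$, where $\mathbb A_B$ is the set of $d\times d$ matrices of operator norm at most $B$. Put $A_z=A_{z_t}\cdots A_{z_1}$ and $\Phi(\Theta)=(A_z)_{z\in\mathcal L}$. A grammar is $\eta=(\pi,\Theta)$, with $\pi$ a probability vector on $\mathcal L$.

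A task draws $Z\sim\pi$ and reveals $(X,Y)$, where $Y=A_ZX+E$. The $d\times n$ matrices $X$ and $E$ have independent $N(0,1)$ and $N(0,\sigma^2)$ entries. Let $p_A$ be the density of a task with operator $A$, and set
$$q_\eta=\sum_z\pi_zp_{A_z},\qquad \mu_\eta=\sum_z\pi_z\delta_{A_z}.$$
We observe $m$ independent tasks.

**Families and losses.** An *algebraic family* is a polynomial map $\theta\mapsto\eta_\theta$ on a compact semialgebraic set $\mathsf T\subset\mathbb R^N$ that is the closure of its interior. Examples include the full model, fixed weights, diagonal modules and the duplicated family of SSK.

Write $|\cdot|$ for Euclidean and Frobenius norms. Let $\mathrm{Aut}(\mathcal L)$ be the group of symbol permutations preserving $\mathcal L$. The loss $\ell$ is either the quotient distance
$$d_q(\eta,\eta')=\min_{\varsigma\in\mathrm{Aut}(\mathcal L)}\Big(\|\pi-\varsigma\pi'\|_1+\sum_a|A_a-(\varsigma\Theta')_a|\Big)$$
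or the distance $d_{\rm lib}$ obtained by deleting the weight term. We assume that $\ell$ is not identically zero on the family.

**Conventions.** We use $h^2(p,q)=\frac12\int(\sqrt p-\sqrt q)^2$. Thus $h^2\le\mathrm{TV}\le\sqrt2h$ and $\mathrm{TV}(p^{\otimes m},q^{\otimes m})\le\sqrt{2m}\,h$. Constants may depend on the family, $\sigma$, the truth and the prior. They never depend on $m$, $n$ or a running parameter.

**Cluster moments.** Given $\eta,\eta'$, list their composed operators as $V_1,\dots,V_{2K}$, those of $\eta'$ first. Attach signed weights $c_i$, equal to $-\pi'_z$ or $\pi_z$ respectively. For $S\subset[2K]$ put
$$V_S=V_{\min S},\qquad M_k(S)=\sum_{i\in S}c_i(V_i-V_S)^{\otimes k}.$$
Fix $\rho>0$. A partition of $[2K]$ is *$n$-fine* if $|V_i-V_S|\le\rho/\sqrt n$ for every block $S$ and every $i\in S$. Define
$$F_n(\eta,\eta')=\min_{n\text{-fine }\mathcal P}\ \max_{S\in\mathcal P,\ 0\le k<2K}n^{k/2}|M_k(S)|.$$

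**Proposition 2.1 (Uniform geometry).** *There is $\rho_0>0$ such that, for each fixed $\rho\le\rho_0$,*
$$\mathrm{TV}(q_\eta,q_{\eta'})\asymp F_n(\eta,\eta')$$
*uniformly over $n\ge d$ and all pairs of grammars. If all weights are at least a fixed $\pi_{\min}>0$, then also $h(q_\eta,q_{\eta'})\asymp F_n(\eta,\eta')$.*

## 3. Main Results

**Hardness quantities.** A *power envelope* is a function
$$R(m,n)=\max_i\min_j m^{-a_{ij}}n^{-b_{ij}}$$
with finitely many nonnegative rational exponents.

Fix a truth $\theta^\star$ with positive weights. Write its density as $q^\star$ and its mixing measure as $\mu^\star=\sum_{j=1}^kw_j\delta_{W_j}$, with distinct $W_j$. The identified set is $\mathcal I=\{\theta:\mu_\theta=\mu^\star\}$.

The truth is *weight-positive* if all weights are positive at every point of $\mathcal I$. This holds when the weights of the family are bounded below. It also holds when the truth is *separated*, meaning that the $K$ operators $A_z^\star$ are distinct.

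**Prior assumption.** On a neighborhood of $\mathcal I$, the prior $\Pi$ has a Lebesgue density comparable to $\prod_z\pi_z^{\alpha_z-1}$ for some $\alpha_z>0$. Positive continuous densities on $\mathsf T$ qualify, as do Dirichlet weights combined with such a density on the library. We assume this in all statements about the posterior $\Pi_m$.

### 3.1. Predictive contraction

Write $h(\theta)=h(q_\theta,q^\star)$. SSK use the conditional version
$$\bar h_X^2(\theta)=\frac1m\sum_{i=1}^mh^2\big(q_\theta(\cdot\mid X_i),q^\star(\cdot\mid X_i)\big).$$

**Theorem 3.1 (Predictive rate).** *For every algebraic family and every truth there are $c,C>0$ such that, for $m\ge3$ and $d\le n\le e^{cm}$,*
$$\mathbb E_\star\,\Pi_m\Big(\max\{h,\bar h_X\}>\frac M{\sqrt m}\Big)\le Ce^{-cM^2}$$
*for all $M\ge C\sqrt{\log\log m}$. If the truth is weight-positive, the bound holds for all $M\ge1$.*

In particular $n$ may stay fixed. The condition $n\le e^{cm}$ holds eventually whenever $\delta_{m,n}\to0$.

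**Proposition 3.2 (The iterated logarithm is necessary).** *Let $C_0>0$ and $n=\lceil C_0\log m\rceil$. There are an algebraic family with $d=2$ and a truth such that, under the uniform prior,*
$$\mathbb E_\star\,\Pi_m\big(h\le\delta_m\sqrt{\log\log m/m}\big)\to0\qquad\text{whenever }\delta_m\to0.$$

### 3.2. Structural and minimax rates

Let $\mathcal U_n(\epsilon)$ be the set of $\theta$ for which some map $\mathsf c:\mathcal L\to[k]$ satisfies, for all $j$ and $z$,
$$\Big|\sum_{\mathsf c(z)=j}\pi_z-w_j\Big|\le\epsilon,\qquad \Big|\sum_{\mathsf c(z)=j}\pi_z(A_z-W_j)\Big|\le\frac\epsilon{\sqrt n},\qquad |A_z-W_{\mathsf c(z)}|\le\sqrt{\frac\epsilon n}.\tag{1}$$

**Theorem 3.3 (Exact structural rate).** *Suppose the truth is weight-positive. There is a power envelope $R_\star$ such that, uniformly over small $\epsilon$ and $n\ge d$,*
$$\sup_{\theta\in\mathcal U_n(\epsilon)}\ell(\theta,\theta^\star)\asymp R_\star(\epsilon^{-2},n).\tag{2}$$
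*Its exponents satisfy $b_{ij}\le2a_{ij}$. If the family has fixed weights, they also satisfy $a_{ij}\le b_{ij}$. With $\mathcal N=\{\theta:h(\theta)\le m^{-1/2}\}$ and $d\le n\le e^{cm}$,*
$$\sup_{\theta\in\mathcal N}\mathbb E_\theta\!\int\ell(\theta',\theta)\,\Pi_m(d\theta')\ \asymp\ \inf_{\hat\theta}\sup_{\theta\in\mathcal N}\mathbb E_\theta\,\ell(\hat\theta,\theta)\ \asymp\ R_\star(m,n).$$

No inverse inequality is assumed. For the duplicated family $(A_1,A_2)=(1+t,1-t)$ with equal weights and $t^\star=0$, condition (1) reads $|t|\le\sqrt{\epsilon/n}$. Hence $R_\star=m^{-1/4}n^{-1/2}$. This closes the logarithmic gap in SSK, and the prior need not be supported on a shrinking set.

Suppose $\Theta^\star$ is isolated in its fiber of $\Phi$. Let $\kappa$ be the least exponent such that $|\Phi(\Theta)-\Phi(\Theta^\star)|\gtrsim|\Theta-\Theta^\star|^\kappa$ near $\Theta^\star$. At a separated truth this is the singularity order of SSK, with $h$ in place of $\bar h_X$ (Appendix E).

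**Corollary 3.4 (Separated programs).** *In the full model, suppose the truth is separated and $\mathcal I$ is its $\mathrm{Aut}(\mathcal L)$-orbit. Then $\kappa$ exists and is rational, and*
$$R_\star\asymp m^{-1/2}+(mn)^{-1/(2\kappa)}\ \text{ for }d_q,\qquad R_\star\asymp(mn)^{-1/(2\kappa)}\ \text{ for }d_{\rm lib}.$$

In the full model, the hypotheses of SSK's Theorem 3.5 force both conditions on the truth, since mass can be moved freely between coinciding programs. The corollary replaces their bound $(\log(mn)/m)^{1/(2\kappa)}$ by the optimal rate. It also shows that the singularity stops affecting the $d_q$ rate once $n\ge m^{\kappa-1}$.

**Theorem 3.5 (Exact minimax rate).** *For every algebraic family with weights bounded below, there is a power envelope $R$ such that, for a small fixed $\rho$ and uniformly over small $\epsilon$ and $n\ge d$,*
$$\sup\{\ell(\theta,\theta'):F_n(\theta,\theta')\le\epsilon\}\asymp R(\epsilon^{-2},n).\tag{3}$$
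*For $d\le n\le e^{cm}$,*
$$\inf_{\hat\theta}\sup_{\theta\in\mathsf T}\mathbb E_\theta\,\ell(\hat\theta,\theta)\asymp R(m,n).$$

**Theorem 3.6 (Singularity spectrum).** *Consider all languages and all separated truths whose library is interior to $\mathbb A_B^r$ and isolated in its fiber. The set of values of $\kappa$ is exactly*
$$\{1,2\}\cup\big(\mathbb Q\cap[3,\infty)\big).$$
*Each value occurs with $d=2$ and $L\le4$. Under the same restrictions, $\kappa=2^s$ occurs with $O(s)$ modules and programs.*

## 4. Proof Architecture

**Geometry.** Proposition 2.1 extends the moment comparison of Doss et al. (2023) to random designs and to atoms arbitrarily many noise widths apart. Clustering of atoms follows Heinrich and Kahn (2018). Interpolating test polynomials appear in Wu and Yang (2020) and Nguyen et al. (2026). The decomposition into mass, centroid and spread is known at fixed noise (Gassiat and van Handel, 2014; Manole and Ho, 2022). Our basic statistic is SSK's deconvolved Fourier witness, moved to frequencies of order $\sqrt n$.

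**Moduli.** As in Donoho and Liu (1991), risks reduce to moduli of continuity. Following Watanabe (2009), we resolve singularities. We resolve only polynomials that do not involve $n$, so one atlas serves all sample sizes. On each chart the modulus is a linear program in $(\log m,\log n)$. The minimax estimator is a minimum kernel distance estimator (Chérief-Abdellaoui and Alquier, 2022).

**Contraction.** We use the testing and prior-ratio scheme of Le Cam (1973) and Ghosal et al. (2000). The main step is a doubling inequality for the prior mass of Hellinger balls. It is uniform in $n$ and survives vanishing weights. The iterated logarithm has the same origin as in mixture likelihood-ratio tests (Hartigan, 1985; Liu and Shao, 2004).

**Realization.** Encoding equations in matrix words is in the spirit of Mnëv (1988), Ben-Or and Cleve (1992) and Kapovich and Millson (1998). Quadratic representations of geometric means come from conic optimization (Ben-Tal and Nemirovski, 2001). The squaring chain is classical (Kollár, 1999). For restrictions on Łojasiewicz exponents in two variables, see de Felipe et al. (2016).

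## 5. Benchmark Cells with Prescribed Hardness

The max–min form in Theorem 3.3 cannot be simplified. With fixed weights, every sufficiently slow decaying envelope allowed by that theorem occurs.

**Theorem 5.1 (Universality).** *Let $R$ be a power envelope with $0<a_{ij}\le b_{ij}\le\min\{2a_{ij},1/8\}$. There are a language with $L\le4$, fixed positive weights and a truth with $d=2$ such that, in the family of all libraries in $\mathbb A_B^r$, we have $\mathcal I=\{\Theta^\star\}$ and $R_\star\asymp R$.*

An identifiable cell can therefore have any finite number of phase transitions in $\log n/\log m$. No single label $\kappa$ describes such a cell.

## 6. Discussion

The two orders found by SSK are the only isolated points of the spectrum. For separated programs, $\kappa$ determines the rate. Once programs coincide, the appropriate hardness label is the whole envelope $R_\star$.

The results have three limitations. Our prior assumption applies near all of $\mathcal I$, whereas SSK constrain the prior only near $\theta^\star$. The structural theorems exclude vanishing weights, although the predictive theorem allows them. Finally, we do not track how constants depend on $K$, $r$ and $d$.

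## Impact Statement

This work is theoretical and reports no experiments. Its guarantees apply to linear modules with Gaussian designs and noise.

## A. Cluster Moments and Predictive Distance

### A.1. Interpolation and likelihood ratios

**Lemma A.1 (Kergin interpolation; Micchelli and Milman, 1980).** *Let $x_1,\dots,x_J$, with $J\le2K$, lie in a ball of radius at most $1$ centered at $0$. If $f$ is smooth near this ball, then*
$$P(x)=\sum_{l<J}\int_{\Delta_l}\nabla^lf\Big(\sum_{i\le l+1}\lambda_ix_i\Big)[x-x_1,\dots,x-x_l]\,d\lambda$$
*agrees with $f$ at every $x_i$. Here $\Delta_l$ is the simplex of probability vectors $\lambda$, with total mass $1/l!$. In particular $\deg P<2K$, and the coefficients of $P$ are at most $C\max_{l<2K}\sup|\nabla^lf|$, with the supremum taken over the ball.*

For $Y=AX+E$, set
$$\zeta=\frac{EX^\top}{\sigma^2\sqrt n},\qquad\Gamma=\frac{XX^\top}{\sigma^2n},\qquad\widehat W=YX^\top(XX^\top)^{-1}.$$
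Direct calculation gives
$$\log\frac{p_{A+u/\sqrt n}}{p_A}=\langle u,\zeta\rangle-\tfrac12\langle u,u\Gamma\rangle,\qquad\sqrt n(\widehat W-A)=\zeta\Gamma^{-1}.\tag{4}$$
Each entry of $\zeta$ has moment generating function $(1-t^2/(\sigma^2n))^{-n/2}$. Also $|\Gamma|\le\operatorname{tr}\Gamma\sim\chi^2_{dn}/(\sigma^2n)$. Hence, for some $c_1>0$,
$$\sup_n\mathbb E\,e^{c_1(|\zeta|+|\Gamma|)}<\infty.\tag{5}$$
Put $\rho_0=\min\{1,c_1/4\}$.

**Lemma A.2 (One cluster).** *For at most $2K$ matrices with $|u_i|\le\rho_0$, and any real $c_i$,*
$$\int\frac{(\sum_ic_ip_{A+u_i/\sqrt n})^2}{p_A}\lesssim\max_{l<2K}\Big|\sum_ic_iu_i^{\otimes l}\Big|^2.$$

*Proof.* Apply Lemma A.1 to $f(u)=p_{A+u/\sqrt n}/p_A$. By (4), its derivatives of order below $2K$ on $\{|u|\le\rho_0\}$ are at most $G=C(1+|\zeta|+|\Gamma|)^{2K}e^{\rho_0|\zeta|}$. Therefore
$$\Big|\sum_ic_if(u_i)\Big|=\Big|\sum_ic_iP(u_i)\Big|\lesssim G\max_{l<2K}\Big|\sum_ic_iu_i^{\otimes l}\Big|.$$
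By (5), $\mathbb EG^2\lesssim1$. ∎

### A.2. A bounded witness

Choose $c_0>0$ such that $\mathcal G=\{XX^\top\succeq c_0nI\}$ has probability at least $1/2$ for all $n\ge d$. This is possible by the law of large numbers and almost sure invertibility for each $n$.

Given $X$ and $Z$, the error $\sqrt n(\widehat W-A_Z)$ is centered Gaussian with a covariance $\Sigma_X$ depending only on $X$. On $\mathcal G$ we have $\Sigma_X\preceq(\sigma^2/c_0)I$. For $t\in\mathbb R^{d\times d}$ define
$$\phi(t)=\frac{\mathbf 1_{\mathcal G}}{\mathbb P(\mathcal G)}\exp\Big(\mathrm i\sqrt n\langle t,\widehat W\rangle+\tfrac12\langle t,\Sigma_Xt\rangle\Big).$$
View $\phi$ as an element of $L^2(N(0,\nu^2I))$, where $\nu^2=c_0/(4\sigma^2)$. Then $\|\phi\|^2\le4\cdot2^{d^2/2}$ and $\mathbb E_\eta\phi(t)=\sum_z\pi_ze^{\mathrm i\sqrt n\langle t,A_z\rangle}$. With $x_i=\sqrt nV_i$, it follows that
$$D_n(\eta,\eta')^2:=\|\mathbb E_\eta\phi-\mathbb E_{\eta'}\phi\|^2=\sum_{i,j}c_ic_je^{-\nu^2|x_i-x_j|^2/2}.\tag{6}$$
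This vanishes only if $\mu_\eta=\mu_{\eta'}$. Boundedness of $\phi$ gives $D_n\lesssim\mathrm{TV}$.

The average $\bar\phi$ over $m$ tasks satisfies $\mathbb E_\eta\|\bar\phi-\mathbb E_\eta\phi\|\lesssim m^{-1/2}$. The bounded differences inequality then gives
$$\mathbb P_\eta(\|\bar\phi-\mathbb E_\eta\phi\|\ge x)\le Ce^{-cmx^2}.\tag{7}$$

**Lemma A.3.** $F_n\lesssim D_n$.

*Proof.* One of the intervals $(\rho4^{-l-1},\rho4^{-l}]$, $0\le l\le\binom{2K}2$, contains no distance $|x_i-x_j|$. Call it $(s,4s]$. Then $|x_i-x_j|\le s$ is an equivalence relation, and its classes form an $n$-fine partition.

Fix a class $S$ and translate so that $x_{\min S}=0$. Expanding $e^{\nu^2\langle x_i,x_j\rangle}$ in (6) gives
$$D_n^2=\sum_\beta\frac{\nu^{2|\beta|}}{\beta!}\Big(\sum_ic_ix_i^\beta e^{-\nu^2|x_i|^2/2}\Big)^2.$$
So $|\sum_ic_iQ(x_i)e^{-\nu^2|x_i|^2/2}|\lesssim D_n$ for every polynomial $Q$ of bounded degree and coefficients.

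The polynomial $f_0(x)=\prod_{i\notin S}|x-x_i|^2/|x_i|^2$ has bounded coefficients and vanishes at the atoms outside $S$. It is at least $(9/16)^{2K}$ on $\{|x|\le s\}$. For a monomial $x^\alpha$ of degree below $2K$, let $P$ be the interpolant of $x^\alpha e^{\nu^2|x|^2/2}/f_0(x)$ on $S$ from Lemma A.1. Taking $Q=Pf_0$ gives $|\sum_{i\in S}c_ix_i^\alpha|\lesssim D_n$. ∎

**Proof of Proposition 2.1.** We already have $F_n\lesssim D_n\lesssim\mathrm{TV}\lesssim h$. For an optimal partition, write $q_\eta-q_{\eta'}=\sum_Ss_S$ with $s_S=\sum_{i\in S}c_ip_{V_i}$. Lemma A.2 gives $\int s_S^2/p_{V_S}\lesssim F_n^2$. Cauchy–Schwarz then gives $\mathrm{TV}\lesssim F_n$. If the weights are bounded below, then $q_\eta+q_{\eta'}\ge\pi_{\min}p_{V_S}$ for every $S$. Hence $h^2\le\int(q_\eta-q_{\eta'})^2/(q_\eta+q_{\eta'})\lesssim F_n^2$. ∎

## B. Monomial Charts and Moduli

We use Hironaka's theorem in the following form (Watanabe, 2009, Theorem 2.3). Let $f$ be a nonzero polynomial on $\mathbb R^N$. Every point has a neighborhood $O$ and a proper analytic map $\varphi$ from an $N$-dimensional analytic manifold onto $O$ that is an isomorphism over $\{f\ne0\}$. Moreover, each point of the manifold is the origin of coordinates in which $f\circ\varphi$ and $\det\varphi'$ are monomials times nonvanishing analytic functions.

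**Lemma B.1 (Charts).** *Given finitely many nonzero vector-valued polynomial maps $f$, there are finitely many maps $\varphi$, analytic near $[-1,1]^N$, such that:*

1. *the sets $\varphi([0,1]^N)$ have union $\mathsf T$;*
2. *each $\varphi$ is injective on $(0,1]^N$;*
3. *$\det\varphi'$ and each $f\circ\varphi$ have the form $u^av(u)$, with $a\in\mathbb Z_{\ge0}^N$ and $v$ analytic and nowhere zero.*

*Proof.* Resolve the product of all $|f|^2$, all nonzero entries of the maps $f$, and the nonzero polynomials defining $\mathsf T$. By unique factorization of convergent power series, each factor is locally a monomial times a unit. The monomial of $|f|^2$ is a square $u^{2a}$, because $|f|^2\ge0$. Each entry of $f$ is $O(|u^a|)$, so its monomial is divisible by $u^a$. This gives (3).

By properness and compactness, finitely many coordinate cubes have images covering $\mathsf T$. Split them into orthants, then reflect and rescale. On $(0,1]^N$ no factor vanishes. Hence $\varphi$ is injective there, and its image lies either inside $\mathsf T$ or outside it. Keep the orthants of the first kind. Their closed images form a compact subset of $\mathsf T$ containing its interior, so their union is $\mathsf T$. ∎

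**Lemma B.2 (Moduli).** *Let $f_1,\dots,f_I$ be polynomial maps. Let $\ell\asymp\min_\varsigma|P_\varsigma|$ for finitely many nonzero polynomial maps $P_\varsigma$. Put $S(\tau)=\{\theta\in\mathsf T:|f_i(\theta)|\le\tau_i\ \forall i\}$. There is $\tau_0>0$ such that, on $(0,\tau_0]^I$, either $S(\tau)$ is always empty or*
$$\sup_{S(\tau)}\ell\asymp\max_\varphi\min_{w\in\mathcal V_\varphi}\prod_i\tau_i^{w_i}.$$
*Here the $\mathcal V_\varphi$ are finitely many finite subsets of $\mathbb Q_{\ge0}^I$, and $w_i=0$ when $f_i\equiv0$.*

*Proof.* Discard the zero maps. On a chart, $|f_i|\asymp u^{a_i}$ and $|P_\varsigma|\asymp u^{l_\varsigma}$. For small $\tau_0$, a chart with some $a_i=0$ misses $S(\tau)$ and can be discarded.

On each remaining chart, the constraint set lies between two sets of the form $\{u:u^{a_i}\le C^{\pm1}\tau_i\ \forall i\}$. Points with positive coordinates are dense in these sets. Substituting $u_j=e^{-x_j}$ turns the negative logarithm of the supremum, up to $O(1)$, into
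$$\min\{y:\ x\ge0,\ y\ge\langle l_\varsigma,x\rangle\ \forall\varsigma,\ \langle a_i,x\rangle\ge b_i\ \forall i\},\qquad b_i=\log(1/\tau_i)+O(1).$$
This program is feasible and bounded below. By duality, its value is the maximum of $\langle w,b\rangle$ over
$$\Big\{(w,v)\ge0:\ \sum_\varsigma v_\varsigma=1,\ \sum_iw_ia_i\le\sum_\varsigma v_\varsigma l_\varsigma\Big\}.$$
This rational polytope is bounded, because every $a_i\ne0$, and it does not depend on $\tau$. Let $\mathcal V_\varphi$ consist of the $w$-parts of its vertices. ∎

## C. Local Geometry, Prior Mass, and Testing

### C.1. Distance from the truth

Fix $\rho\le\rho_0/2$ smaller than all distances between the $W_j$. A *pattern* is a map $\mathsf c:\mathcal L\to\{0,\dots,k\}$. Call $z$ *free* if $\mathsf c(z)=0$. Let $T_{\mathsf c}(\theta)$ be the maximum, over $j\ge1$, of
$$\Big|\sum_{\mathsf c(z)=j}\pi_z-w_j\Big|,\quad\sqrt n\Big|\sum_{\mathsf c(z)=j}\pi_z(A_z-W_j)\Big|,\quad n\sum_{\mathsf c(z)=j}\pi_z|A_z-W_j|^2,\quad\sum_{z\text{ free}}\pi_z.$$
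The pattern is *$\rho$-admissible* if $|A_z-W_{\mathsf c(z)}|\le\rho/\sqrt n$ for all $z$ that are not free. Let $T_n(\theta)$ be the minimum of $T_{\mathsf c}(\theta)$ over such patterns.

Put $\psi(x)=\min\{x^2,|x|\}$. For a scalar weight $\pi\in[0,1]$, define
$$g(\pi,A)=\int\psi(\pi p_A/q^\star)\,q^\star=\pi\,\mathbb E_A\min\{1,\pi p_A/q^\star\}.$$

**Lemma C.1.**

1. *If $\mathsf c$ is $2\rho$-admissible, then $q_\theta=q^\star+s+\sum_{z\text{ free}}\pi_zp_{A_z}$ with $\int s^2/q^\star\lesssim T_{\mathsf c}^2$. Moreover $h^2\lesssim T_{\mathsf c}^2+\sum_{z\text{ free}}g(\pi_z,A_z)$.*
2. *$T_n(\theta)\asymp D_n(\theta,\theta^\star)\asymp\mathrm{TV}(q_\theta,q^\star)$. For an optimal pattern, $h^2\asymp T_n^2+\sum_{z\text{ free}}g(\pi_z,A_z)$.*
3. *Outside any neighborhood of $\mathcal I$, $T_n$ is bounded below uniformly in $n\ge d$.*
4. *If the truth is weight-positive, then $h\asymp T_n$. For small $\epsilon$, we then have $\mathcal U_n(\epsilon)\subset\{T_n\le\epsilon\}\subset\mathcal U_n(C\epsilon)$, and $\chi^2(q_\theta\|q^\star)\lesssim\epsilon^2$ on $\{T_n\le\epsilon\}$.*

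*Proof.* (1) Apply Lemma A.2 around each $W_j$ and use $q^\star\ge w_jp_{W_j}$. The vectors $u_z=\sqrt n(A_z-W_j)$ have norm at most $1$, so every moment of order at least two is bounded by $\sum\pi_z|u_z|^2$. This bounds $s$. The Hellinger bound follows from $h^2\asymp\int\psi(q_\theta/q^\star-1)q^\star$ and $\psi(x+y)\le4\psi(x)+4\psi(y)$.

(2) Take an optimal partition for $F_n(\theta,\theta^\star)$. A block meeting the true list has $V_S=W_j$ for some $j$ and contains no other true value. Assign its $\theta$-programs to $j$, and declare all other programs free. Summing $M_0$, $M_1$ and $\operatorname{tr}M_2$ over blocks gives $T_n\lesssim F_n\lesssim D_n\lesssim\mathrm{TV}$. Part (1) gives $\mathrm{TV}\lesssim T_n$. For free $z$ we have $0\le\pi_zp_{A_z}\le q_\theta-q^\star-s$. Hence $g(\pi_z,A_z)\lesssim h^2+T_n^2\lesssim h^2$.

(3) Total variation is nondecreasing in $n$, so $T_n\gtrsim D_d(\cdot,\theta^\star)$. The latter function is continuous and vanishes only on $\mathcal I$.

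(4) By (3), when $T_n$ is small all weights exceed a fixed constant. An optimal pattern then has no free program. The inclusions follow from the definitions, and the $\chi^2$ bound follows from (1). When $T_n$ is not small, $h\le1\lesssim T_n$. ∎

### C.2. Doubling of the prior

Let $\mathcal E_\Lambda$ be the event that $|\zeta|+|\Gamma|\le\Lambda^2$ and, if $n\ge\Lambda^2$, also $\Gamma\succeq I/(2\sigma^2)$. We have $\mathbb P(XX^\top\not\succeq nI/2)\le Ce^{-cn}$ (Vershynin, 2018, Chapter 4). Together with (5), this gives
$$\mathbb P(\mathcal E_\Lambda^c)\le Ce^{-c\Lambda^2}.\tag{8}$$

**Lemma C.2 (Moving a light component).** *Fix $c_2>0$, and let $A,A'$ be composed operators of the family. Suppose that $\pi'\le\lambda\pi$ with $\lambda\le1$, and that for every $j$*
$$A'-W_j=\lambda_j(A-W_j+e_j),\qquad0\le\lambda_j\le1,\qquad|e_j|\le\epsilon^{c_2}|A-W_j|.$$
*Then $g(\pi',A')\lesssim\lambda g(\pi,A)+\epsilon^3$ for small $\epsilon$, uniformly in $n$ and $\lambda$.*

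*Proof.* Since $g(\pi',A')\le\lambda g(\pi,A')\le\pi$, we may assume $\pi\ge\epsilon^3$. Put $u_j=\sqrt n(A-W_j)$, define $u_j'$ likewise, and let
$$Q(u)=\langle u,\zeta\rangle+\tfrac12\langle u,u\Gamma\rangle.$$
By (4), under $p_A$ we have $p_A/q^\star\asymp\min_je^{Q(u_j)}$. Also $\mathbb P_A(p_A<q^\star/2)\le1/2$, so $g(\pi,A)\ge\pi^2/4$. Therefore
$$g(\pi,A)\asymp\pi\,\mathbb E\min_j\min\{1,\pi e^{Q(u_j)^+}\}.\tag{9}$$
The law of $(\zeta,\Gamma)$ does not depend on $A$, so we can compare the integrands for $A$ and $A'$ pointwise. Work on $\mathcal E_\Lambda$ with $\Lambda=\log(1/\epsilon)$.

Suppose $|u_j|\le\Lambda^3$. Since $Q$ is convex and $Q(0)=0$,
$$Q(u_j')^+\le Q(u_j+\sqrt ne_j)^+\le Q(u_j)^++C\epsilon^{c_2}\Lambda^8\le Q(u_j)^++1.$$

Suppose $|u_j|>\Lambda^3$. Operators are bounded, so $n\ge\Lambda^2$. Then $Q(u_j)\ge|u_j|^2/(4\sigma^2)-\Lambda^2|u_j|\ge3\Lambda$, and hence $\pi e^{Q(u_j)}\ge1$.

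In both cases the $j$th term in (9) grows by at most a factor $e$ when $A$ is replaced by $A'$. By (8), $\mathcal E_\Lambda^c$ contributes at most $\epsilon^3$. ∎

**Proposition C.3 (Doubling).** *Let $H(\epsilon)=\Pi(h\le\epsilon)$. There is $\epsilon_1\in(0,1/2]$ such that, for all $n\ge d$ and $\epsilon\le\epsilon_1$,*
$$H(2\epsilon)\le CH(\epsilon),\qquad H(\epsilon)\gtrsim(\epsilon/n)^C.$$

*Proof.* Apply Lemma B.1 to all $\pi_z$, all $A_z-W_j$, and all polynomial maps in the definitions of the $T_{\mathsf c}$, with the powers of $n$ removed. Omit maps that vanish identically. The resulting atlas does not depend on $n$.

*Step 1: contracting the ball.* Let $\theta=\varphi(u)$, with $u\in(0,1]^N$ and $h(\theta)\le2\epsilon$. Let $\mathsf c$ be an optimal pattern. Each map entering $T_{\mathsf c}$, and each free weight, has size $O(\epsilon)$ at $\theta$. Unless it vanishes identically, its monomial therefore involves a coordinate in
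$$I=\{i:u_i\le\epsilon^{2c_2}\},$$
where $c_2>0$ depends only on the degrees of the monomials.

Multiply the coordinates in $I$ by a small constant $\lambda$. Call the result $u'$, and put $\theta'=\varphi(u')$. Then $T_{\mathsf c}(\theta')\le C\lambda\epsilon$, and $\pi_z'\le C\lambda\pi_z$ for free $z$. Here $C$ does not depend on $\lambda$.

Write $A_z-W_j=u^av(u)$. Since $v$ is Lipschitz and bounded away from zero,
$$|v(u')-v(u)|\le C\epsilon^{2c_2}\le\epsilon^{c_2}|v(u)|.$$
Thus every pair $(A_z,A_z')$ satisfies the hypothesis of Lemma C.2, and $\mathsf c$ is $2\rho$-admissible at $\theta'$. Lemmas C.1 and C.2 give $h(\theta')^2\le C\lambda\epsilon^2+C\epsilon^3$. This is at most $\epsilon^2$ once $\lambda$ and $\epsilon_1$ are small.

*Step 2: comparing masses.* By Lemma C.1(3), both balls lie where the prior assumption applies. There the prior density in a chart, including the Jacobian, is comparable to $u^\beta$ for a real vector $\beta$. Split $\{h\le2\epsilon\}$ according to the chart and the set $I$. On each piece, $u\mapsto u'$ is a fixed diagonal map, which multiplies $\int u^\beta du$ by a positive constant. Since $\varphi$ is injective, each piece has mass at most $CH(\epsilon)$. There are boundedly many pieces.

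*Step 3: the lower bound.* If $|\theta-\theta^\star|\le s:=c\epsilon^2/\sqrt n$, the true pattern gives $h^2\le\mathrm{TV}\le\epsilon^2$. This ball contains the image of a cube of side comparable to $s$ in some chart. The Jacobian is monomial up to a unit, so the image has mass $\gtrsim s^C$. ∎

### C.3. Tests

**Proposition C.4.** *For large $m$, all $n\ge d$, and $M$ in the range of Theorem 3.1, there is an event $\mathcal A$ such that*
$$\mathbb P_\star(\mathcal A^c)\le Ce^{-cM^2},\qquad\mathbb P_\theta(\mathcal A)\le Ce^{-cmh(\theta)^2}\quad\text{whenever }h(\theta)>M/\sqrt m.$$

*Proof.* Let $\mathcal A_0=\{\|\bar\phi-\mathbb E_\star\phi\|\le\delta M/\sqrt m\}$. For any fixed $C_1$ and small enough $\delta$, (7) and Lemma C.1(2) show that $\mathcal A_0$ handles all $\theta$ with $h\le C_1T_n$. By Lemma C.1(4), this settles the weight-positive case.

*Step 1: statistics for light components.* Put $\Lambda=\log m$. We construct a set $\mathcal F$ of at most $\Lambda^C$ functions with values in $[0,1]$ and the following property. Whenever $g=g(\pi,A)\ge1/m$, some $f\in\mathcal F$ satisfies
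$$\mathbb E_\star f^2\lesssim g,\qquad\pi\,\mathbb E_Af\ge g/4.\tag{10}$$

Suppose first that $\sqrt n\min_j|A-W_j|\le\Lambda^3$. Round $A$ to a point $\tilde A$ in a $\Lambda^{-3}/\sqrt n$-net of this region. Since $\pi\ge g\ge1/m$, we can round $\pi$ up to one of $O(\Lambda)$ powers of two, $\tilde\pi$. Take $f=\min\{1,\tilde\pi p_{\tilde A}/q^\star\}$. By (4) and (8), $p_A/p_{\tilde A}\in[1/2,2]$ outside a set of probability at most $m^{-2}$ under both laws. Hence
$$\mathbb E_\star f^2\le g(\tilde\pi,\tilde A)\le16g+m^{-2},\qquad\pi\,\mathbb E_Af\ge(g-m^{-2})/2.$$

Otherwise $n\ge\Lambda^2$, and we take $f=\mathbf 1\{\sqrt n\min_j|\widehat W-W_j|>\Lambda^3/2\}$. By (4) and (8), $\mathbb E_\star f\le m^{-2}$ and $\mathbb E_Af\ge1/2$. Since $\pi\ge g$, (10) holds again.

*Step 2: the event.* Let $\mathcal A$ be the intersection of $\mathcal A_0$ with the events
$$\bar f-\mathbb E_\star f\le\delta M\sqrt{2\mathbb E_\star f^2/m}+\delta^2M^2/m,\qquad f\in\mathcal F.$$
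By Bernstein's inequality, some added condition fails under the truth with probability at most $\Lambda^Ce^{-\delta^2M^2}$. This is at most $e^{-\delta^2M^2/2}$ when $M^2$ exceeds a large multiple of $\log\log m$.

Now suppose $h(\theta)>\max\{M/\sqrt m,C_1T_n\}$, with $C_1$ large. By Lemma C.1(2), some free program has $g=g(\pi_z,A_z)\asymp h^2$, with constants independent of $C_1$. In particular $g\ge1/m$. For $f$ as in (10), Lemma C.1(1) and Cauchy–Schwarz give
$$\mathbb E_\theta f-\mathbb E_\star f\ge g/4-CT_n\sqrt g\ge g/8.$$
For small $\delta$, the event $\mathcal A$ thus forces $\bar f\le\mathbb E_\theta f-g/16$. Also $\mathbb E_\theta f^2\le2\mathbb E_\star f^2+4h^2\lesssim g$. Nonnegative variables satisfy $\mathbb P(\bar f\le\mathbb Ef-t)\le e^{-mt^2/(2\mathbb Ef^2)}$, by $e^{-x}\le1-x+x^2/2$. Hence $\mathbb P_\theta(\mathcal A)\le e^{-cmh^2}$. ∎

## D. Predictive Posterior Contraction

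Let $L_\theta$ be the likelihood ratio of the $m$ tasks against the truth. Let $\Pi_{\mathcal B}$ denote the prior conditioned on $\mathcal B$.

**Proof of Theorem 3.1.** For bounded $m$ the claim follows by enlarging $C$, since $h,\bar h_X\le1$. Put $H_m=H(\epsilon_1/\sqrt m)$. Summing over dyadic shells with Proposition C.3 gives, for each fixed $c'>0$,
$$\int e^{-c'mh^2}d\Pi\lesssim H_m+e^{-c'\epsilon_1^2m}\lesssim H_m.\tag{11}$$
The last step uses $H_m\gtrsim(mn)^{-C}$ and $n\le e^{cm}$ with $c$ small.

*Denominator.* For $\delta\le1$, let $\mathcal B=\{h\le\delta\epsilon_1/\sqrt m\}$. Doubling gives $\Pi(\mathcal B)\gtrsim\delta^CH_m$. On $\mathcal B$ we have $\mathbb E_\star|L_\theta-1|\le3\delta$. By Markov's inequality, $\int L_\theta\,d\Pi\ge\Pi(\mathcal B)/2$ with probability at least $1-6\delta$.

*Numerator.* Proposition C.4 and (11) give
$$\mathbb E_\star\mathbf 1_{\mathcal A}\int_{h>M/\sqrt m}L_\theta\,d\Pi=\int_{h>M/\sqrt m}\mathbb P_\theta(\mathcal A)\,d\Pi\lesssim e^{-cM^2}H_m.$$
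The variable $m\bar h_X^2(\theta)$ is a sum of independent $[0,1]$-valued variables, with total mean $mh^2$. When $mh^2\le M^2$, Chernoff's bound therefore gives
$$\mathbb P_\theta(m\bar h_X^2>4M^2)\le e^{-4M^2+2mh^2}\le e^{-M^2-mh^2}.$$
By (11), parameters with $h\le M/\sqrt m$ and $\bar h_X>2M/\sqrt m$ add at most $Ce^{-M^2}H_m$ to the expected numerator.

Altogether,
$$\mathbb E_\star\Pi_m\big(\max\{h,\bar h_X\}>2M/\sqrt m\big)\lesssim e^{-cM^2}+\delta+\delta^{-C}e^{-cM^2}.$$
Take $\delta=e^{-c''M^2}$ with $c''$ small, and rename $2M$. ∎

**Proof of Proposition 3.2.** Let $\mathcal L=\{(1),(2)\}$, $\pi=(1-p,p)$, $A_1=0$ and $A_2=\sigma ve_1^\top$ with $v\in\mathbb R^2$. For a small $b>0$, take
$$\mathsf T=\{0\le p\le\tfrac12,\ b\le|v|\le2b\}\cup\{\tfrac14\le p\le\tfrac12,\ |v|\le b\}.$$
The truth is $(p,v)=(1/3,0)$. Put $s_v=p_{A_2}/p_0-1$ and $\chi_v^2=\mathbb E_\star s_v^2$. Gaussian integration gives
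$$1+\mathbb E_\star s_vs_{v'}=(1-2\langle v,v'\rangle)^{-n/2},\qquad\mathbb E_\star(1+s_v)^3=(1-6|v|^2)^{-n/2}.$$
Choose $b$ so that the third moment is at most $m^{1/8}$ for large $m$. On the annulus we then have $1\le\chi_v^2\le m^{1/8}$ for large $m$.

Set $M^2=\frac18\log n$ and $\mathcal B=\{|v|\ge b,\ p\chi_v\le M/\sqrt m\}$. Then $\Pi(\mathcal B)\gtrsim m^{-9/16}$.

*Small balls.* Since $\psi(x)\ge x^2-|x|^3$, on the annulus we have $h^2\asymp\mathbb E_\star\psi(ps_v)\gtrsim p^2\chi_v^2$ for $p\le m^{-1/4}$. Monotonicity of $\mathbb E_\star\psi(ps_v)$ gives $h^2\gtrsim m^{-1/2}$ for larger $p$. On the disk, $h\gtrsim T_n\gtrsim|v|$. Thus, for $\delta\le1$,
$$\Pi(h\le\delta M/\sqrt m)\lesssim\delta\,\Pi(\mathcal B)+\delta^2M^2/m\lesssim\delta\,\Pi(\mathcal B).\tag{12}$$

*Second moment.* For $\theta,\theta'\in\mathcal B$, let $\varrho=\mathbb E_\star s_vs_{v'}/(\chi_v\chi_{v'})\le1$. Then
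$$\mathbb E_\star L_\theta L_{\theta'}=(1+pp'\,\mathbb E_\star s_vs_{v'})^m\le e^{M^2\varrho^+}.$$
Using $(1-2|v|^2)(1-2|v'|^2)\le(1-2|v||v'|)^2$, we get
$$\varrho\le2\Big(\frac{1-2|v||v'|}{1-2\langle v,v'\rangle}\Big)^{n/2}.$$
This is at most $2e^{-c\sqrt n}$ when the angle between $v$ and $v'$ exceeds $n^{-1/4}$. Under $\Pi_{\mathcal B}^{\otimes2}$ the angle is uniform. Hence
$$\mathbb E_\star\Big(\int L_\theta\,d\Pi_{\mathcal B}\Big)^2\le1+o(1)+n^{-1/4}e^{M^2}=1+o(1).$$
So $\int L_\theta\,d\Pi\ge\Pi(\mathcal B)/2$ with probability tending to one. By (12), $\mathbb E_\star\Pi_m(h\le\delta M/\sqrt m)\le C\delta+o(1)$ uniformly in $\delta\le1$. Finally, $M^2\asymp\log\log m$. ∎

## E. Structural Contraction and Minimax Bounds

Every power envelope satisfies
$$R(m,n)\le R(m/\lambda,n)\le\lambda^CR(m,n)\quad(\lambda\ge1),\qquad R(m,n)\ge(mn)^{-C}.\tag{13}$$
Thus a term $e^{-c'm}$ is $O(R^2)$ when $n\le e^{cm}$ with $c$ small.

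We also use Le Cam's two-point bound. If $h^2(q_\theta,q_{\theta'})\le1/(8m)$, the $m$-task laws have total variation at most $1/2$. Every estimator, randomized or not, then has risk at least $\ell(\theta,\theta')/8$ at one of the two points.

**Proof of Theorem 3.3.** Apply Lemma B.2 to (1) for each map $\mathsf c$, and take the maximum. This gives (2). Each monomial is a product of nonnegative powers of $\epsilon$, $\epsilon/\sqrt n$ and $\sqrt{\epsilon/n}$, so $b_{ij}\le2a_{ij}$. With fixed weights, the mass constraints are either vacuous or infeasible for small $\epsilon$. Only the last two factors then occur, so $a_{ij}\le b_{ij}$.

*Lower bound.* By Lemma C.1(4), $h^2\le1/(8m)$ on $\mathcal U_n(c/\sqrt m)$ for small $c$. By (2) and (13), this set contains a point at distance $\gtrsim R_\star(m,n)$ from $\theta^\star$. Apply the two-point bound. It also covers a posterior draw, which is a randomized estimator.

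*Upper bound.* We may assume $m$ is large, since otherwise $n$ is bounded too. When $h(\theta')$ is below a small constant, Lemma C.1(4), (2) and (13) give
$$\ell(\theta',\theta^\star)\lesssim(1+\sqrt m\,h(\theta'))^CR_\star(m,n).\tag{14}$$
By Theorem 3.1, the remaining parameters have expected posterior mass $O(e^{-c'm})$. Integrating the tail bound in that theorem yields
$$\mathbb E_\star\int\ell(\theta',\theta^\star)^2\,d\Pi_m\lesssim R_\star^2.$$
For $\theta\in\mathcal N$, Lemma C.1(4) gives $\mathbb E_\star L_\theta^2\le(1+C/m)^m\lesssim1$. By Cauchy–Schwarz, $\mathbb E_\theta\int\ell(\theta',\theta^\star)\,d\Pi_m\lesssim R_\star$. Since (14) also gives $\ell(\theta,\theta^\star)\lesssim R_\star$, the triangle inequality finishes the proof. ∎

**Proof of Corollary 3.4.** The set $\mathcal I$ is finite, so $\Theta^\star$ is isolated in its fiber. Apply Lemma B.2 on a small closed ball around $\Theta^\star$, intersected with $\mathbb A_B^r$. It gives
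$$\sup\{|\Theta-\Theta^\star|:|\Phi(\Theta)-\Phi(\Theta^\star)|\le\tau\}\asymp\tau^w\tag{15}$$
for a rational $w$. Isolation gives $w>0$, and Lipschitz continuity gives $w\le1$. Hence $\kappa=1/w$.

By Lemma C.1, for small $\epsilon$ every point of $\mathcal U_n(\epsilon)$ is close to $\eta^\star$ after an automorphism. Separation then forces $\mathsf c$ to be the true assignment. Up to constants, (1) becomes
$$|\pi-\pi^\star|\le\epsilon,\qquad|\Phi(\Theta)-\Phi(\Theta^\star)|\le\epsilon/\sqrt n.$$
The two rates now follow from (15). The same description gives $h\asymp|\pi-\pi^\star|+|\Phi(\Theta)-\Phi(\Theta^\star)|$ locally at fixed $n$. Thus $\kappa$ is the least exponent with $h\gtrsim d_q^\kappa$ locally. ∎

**Proof of Theorem 3.5.** The set $\{F_n\le\epsilon\}\subset\mathsf T^2$ is a finite union, over partitions, of sets defined by
$$|V_i-V_S|\le\rho/\sqrt n,\qquad|M_l(S)|\le\epsilon n^{-l/2}.$$
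The polynomial maps here do not involve $n$, $\rho$ or $\epsilon$. Choose $\rho\le\rho_0$ below all the corresponding thresholds $\tau_0$. Lemma B.2 then gives (3).

For the lower bound, take a nearly extremal pair in (3) with $\epsilon=c/\sqrt m$. Apply Proposition 2.1, the two-point bound and (13).

For the upper bound, let $\hat\theta$ be a measurable minimizer of $\|\bar\phi-\mathbb E_{\theta'}\phi\|$ over $\theta'\in\mathsf T$. Put $Z=\sqrt m\|\bar\phi-\mathbb E_\theta\phi\|$. Lemma A.3 gives $F_n(\hat\theta,\theta)\lesssim Z/\sqrt m$. By (3) and (13), $\ell(\hat\theta,\theta)\lesssim(1+Z)^CR(m,n)$ unless $1+Z\ge c\sqrt m$. By (7), the risk is at most $CR(m,n)+Ce^{-c'm}\lesssim R(m,n)$, uniformly in $\theta$. ∎

## F. The Singularity Spectrum and Universality

Put $\tau_1=\epsilon/\sqrt n$ and $\tau_2=\sqrt{\epsilon/n}$, so that $\tau_2^2\le\tau_1\le\tau_2$.

### F.1. Encoding equations in a grammar

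A *system* in variables $x_1,\dots,x_N$ consists of *tight* constraints, of the form $|x_ix_j-x_l|\le\tau_1$ or $|x_l|\le\tau_1$, and *loose* constraints, of the form $|x_l|\le\tau_2$.

**Lemma F.1.** *For every system there are a language with $L\le4$, fixed positive weights and an interior library $\Theta^\star$ with $d=2$ such that, for small $\epsilon$:*

1. *each $\Theta\in\mathcal U_n(\epsilon)$ yields a bounded $x$ that solves the system with tolerances $C\tau_1,C\tau_2$, and $|\Theta-\Theta^\star|\lesssim|x|+\tau_1$;*
2. *each small solution $x$ yields $\Theta\in\mathcal U_n(\epsilon)$ with $\ell(\Theta,\Theta^\star)\asymp|x|$.*

*The numbers of modules and programs are linear in the size of the system. If there are no loose constraints, the truth is separated.*

*Proof.* Let $E_{ij}$ be the matrix units, and put $H_\pm=E_{11}\pm E_{12}$. For each variable introduce modules $D_i$ and $U_i$ with true value $I$. Their intended forms are
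$$D_i=\operatorname{diag}(1,x_i),\qquad U_i=I-x_i'E_{12},$$
except that we take the true value of $D_i$ to be $E_{11}$, so that the truth corresponds to $x=x'=0$. Include the following programs, written as matrix products.

| Purpose | Program | Value on the intended forms |
|---|---|---|
| shape of $D_i$ | $E_{11}D_i$ and $D_iE_{11}$ | $E_{11}$ |
| shape of $U_i$ | $U_iE_{11}$ and $E_{22}U_i$ | $E_{11}$ and $E_{22}$ |
| link | $H_+D_iU_i$ | $E_{11}+(x_i-x_i')E_{12}$ |
| tight $x_ix_j-x_l$ | $H_+D_iD_jU_l$ | $E_{11}+(x_ix_j-x_l')E_{12}$ |
| tight $x_l$ | $H_+D_l$ | $E_{11}+x_lE_{12}$ |
| loose $x_l$ | the twins $H_\pm D_l$ | $E_{11}\pm x_lE_{12}$ |

Every occurrence of a constant matrix is a new module with that true value. Add a one-letter program for each such module.

Now multiply each module by a small positive scale. The two constants in a twin pair share a scale, and the scales are otherwise generic. Each true program value is a nonzero matrix times a monomial in the scales. Two programs share a monomial only if they are twins or are the two constants of a twin pair. Hence the only coinciding true values are those of twins.

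Give each program with true value $W_j$ a weight proportional to $3^j$. At most two programs share a value. By uniqueness of ternary expansions, the mass constraints in (1) force the true assignment for small $\epsilon$.

For (1), every program other than a twin is within $O(\tau_1)$ of its true value. In particular, so is every constant module. Libraries are bounded, so replacing the constants by their true values changes each product by $O(\tau_1)$. The shape programs put $D_i$ and $U_i$ within $O(\tau_1)$ of their scaled intended forms. The links give $x_i'=x_i+O(\tau_1)$. The remaining programs give the tight constraints, and the spread condition for twins gives the loose ones.

For (2), use the intended forms with $x'=x$. The centroid error of each twin pair is exactly zero, so (1) holds. An automorphism either fixes $\Theta^\star$ or moves it by a fixed distance. Hence $\ell\asymp|x|$ for small $x$. ∎

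By adding variables for products, a system can impose $v^2-v'v''$, $v^2-t^3$ or $x^2$ tightly, and $y^2$ loosely. On bounded sets this changes the tolerances only by constants. Each added variable is at most a constant times the largest original variable, plus $O(\tau_1)$. The estimates below are unaffected by constant factors in the tolerances.

### F.2. Producing fractional powers

A *chain* consists of variables $v_0,\dots,v_q$ with tight constraints $v_l^2-v_{l-1}v_{l+1}$. Its node at position $\lambda$ is $v_{\lambda q}$, where $q$ is chosen to make $\lambda q$ an integer.

Write $\bar v=\max\{|v|,\tau_1^{1/2}\}$. The constraints give $\bar v_l^2\le C\bar v_{l-1}\bar v_{l+1}$. Thus $\log\bar v_l+C'l^2$ is convex in $l$, and
$$\bar v_{\lambda q}\lesssim\bar v_0^{\,1-\lambda}\,\bar v_q^{\,\lambda}.\tag{16}$$
Geometric progressions solve a chain exactly.

Let $\alpha,\beta\ge0$ be rational with $0<\vartheta:=\alpha+\beta\le1/3$, and put $\varrho=\tau_1^\alpha\tau_2^\beta$. Attach the following *gadget* to a variable $t$, using new variables throughout:

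- variables $x,y$, with $x^2$ tight and $y^2$ loose;
- a chain from $x$ to $y$, whose node at position $\beta/\vartheta$ is called $w$;
- a chain from $t$ to $w$, whose node at position $\lambda=\vartheta/(1-2\vartheta)\in(0,1]$ is called $v$;
- the tight constraint $v^2-t^3$.

If $\beta=0$, omit $y$ and the first chain, and set $w=x$.

**Lemma F.2.** *Every solution of the gadget has $|t|\lesssim\varrho$. All its variables are $O(|t|+\tau_2^{1/2})$, and they are $O(|t|+\tau_1^{1/2})$ if $\beta=0$. Every $t\in[0,\varrho]$ extends to a solution.*

*Proof.* By (16), $\bar w\lesssim\varrho^{1/(2\vartheta)}$. Therefore
$$|t|^3\lesssim\bar v^2\lesssim\bar t^{\,2-2\lambda}\varrho^{\lambda/\vartheta}.$$
Since $1+2\lambda=\lambda/\vartheta$, this gives $|t|\lesssim\varrho$ when $|t|\ge\tau_1^{1/2}$. Otherwise $|t|<\tau_1^{1/2}\le\varrho$. The bounds on the other variables follow from (16).

Given $0<t\le\varrho$, put $s=(t/\varrho)^{1/(2\vartheta)}$, $x=s\tau_1^{1/2}$ and $y=s\tau_2^{1/2}$. Fill the chains geometrically. Then $w=t^{1/(2\vartheta)}$ and $v=t^{3/2}$, so all constraints hold. For $t=0$, set every variable to zero. ∎

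**Proof of Theorem 5.1.** Put $\alpha_{ij}=4a_{ij}-2b_{ij}$ and $\beta_{ij}=4(b_{ij}-a_{ij})$. These are nonnegative, and their sum is $2b_{ij}\in(0,1/4]$. Moreover
$$\varrho_{ij}:=\tau_1^{\alpha_{ij}}\tau_2^{\beta_{ij}}=\epsilon^{2a_{ij}}n^{-b_{ij}}\ge\tau_1^{1/4}\ge\tau_2^{1/2}.$$
Take one variable $t_i$ for each $i$, and attach to it one gadget for each $j$. By Lemma F.2, the largest solution has size comparable to $\max_i\min_j\varrho_{ij}=R(\epsilon^{-2},n)$. Lemma F.1 and (2) give $R_\star\asymp R$. Letting $\epsilon\to0$ in Lemma F.1(1) gives $\mathcal I=\{\Theta^\star\}$. ∎

### F.3. The spectrum

**Proof of Theorem 3.6.** *Restrictions.* The argument for (15) shows that $\kappa$ is rational and at least $1$. Expand
$$f(x):=\Phi(\Theta^\star+x)-\Phi(\Theta^\star)=Jx+Q(x)+O(|x|^3),$$
with $J$ linear and $Q$ quadratic. If $J$ is injective, then $\kappa=1$. Otherwise, moving along $\ker J$ shows that $\kappa\ge2$.

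Suppose some nonzero $v\in\ker J$ satisfies $Q(v)=-Jw$ for some $w$. Then $f(tv+t^2w)=O(t^3)$, so $\kappa\ge3$.

Suppose there is no such $v$. If $\kappa>2$, there are $x_i\to0$ with $f(x_i)/|x_i|^2\to0$. Along a subsequence, $x_i/|x_i|\to v$. Then $Jv=0$ and $Q(v)=-\lim Jx_i/|x_i|^2\in\operatorname{im}J$, a contradiction. Hence $\kappa=2$.

*Realization.* For a system without loose constraints, the grammar of Lemma F.1 is separated. The set $\mathcal U_n(\epsilon)$ is then given, up to constants, by $|\Phi(\Theta)-\Phi(\Theta^\star)|\le\tau_1$. By (15), it suffices to find a tight system whose largest solution has size comparable to $\tau_1^{1/\kappa}$.

The constraint $x$ gives $\kappa=1$, and the constraint $x^2$ gives $\kappa=2$. For rational $\kappa\ge3$, use Lemma F.2 with $\alpha=1/\kappa$ and $\beta=0$.

Finally, impose $x_i^2-x_{i+1}$ for $i\le s$, and $x_{s+1}$, all tightly. Backward induction gives $|x_i|\lesssim\tau_1^{2^{i-s-1}}$, and $x_i=\tau_1^{2^{i-s-1}}$ is a solution. Thus $\kappa=2^s$ with a system of size $O(s)$. ∎
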